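# A Short Convergence Proof for the Stochastic Primal-Dual Method with Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the projected primal-dual method of Koppel, Zhang, Zhu, and Başar for constrained stochastic optimization over a reproducing kernel Hilbert space (RKHS). Their main theorem states that $T$ iterations with step-size $1/\sqrt T$ and compression budget $\mathcal O(1/T)$ accumulate $\mathcal O(\sqrt T)$ sub-optimality and $\mathcal O(T^{3/4})$ constraint violation in expectation. We give a short proof of this theorem. The compression error and the dual regularizer are both of second order in the step-size, so we place them in the remainder of a single expanded square. That expansion bounds the sub-optimality and the squared distance to the optimizer, and the violation bound follows by the Cauchy–Schwarz inequality. The proof needs no bound on the iterates and no tuning of the dual regularizer. It also controls the violation without cancellation between rounds.**

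## I. Introduction

Learning a function from streaming data often comes with side conditions, such as a cap on risk or a safety margin around obstacles. When the function lies in an RKHS, each gradient step also adds a kernel to its representation, so the iterates must be compressed. Koppel, Zhang, Zhu, and Başar [1] handle both issues by combining a primal-dual iteration with the matching-pursuit compression of [2]. Their main result [1, Theorem 2] bounds the accumulated sub-optimality by $\mathcal O(\sqrt T)$ and the accumulated constraint violation by $\mathcal O(T^{3/4})$.

The shortest earlier route to these rates that we know is that of Mahdavi, Jin, and Yang [3], which [1] adapts to kernels. It derives separate primal and dual inequalities and tunes a dual regularizer to cancel the growth of the gradients. It then maximizes over a dual comparator and bounds the objective error from below. The kernel setting adds a projected gradient, an estimate of its error, and an assumption that the iterates stay in a ball.

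Other analyses control the multipliers directly. Yu, Neely, and Wei [4] obtain $\mathcal O(\sqrt T)$ violation through a multi-step drift lemma, while Xu [5] and Madavan and Bose [6] compare the iterates with a saddle point. The closest argument to ours is [6], which bounds the multipliers in mean square and then evaluates a dissipation inequality at further dual comparators. It treats a two-sample update under a smallness condition on the step-size. Tightened constraints [7], [8] and adaptive dual regularization [9] yield stronger feasibility guarantees for modified methods. Linearly growing gradients can be handled by anchoring the iteration [10], [11].

In this work we keep the algorithm of [1] and shorten its analysis using two observations. First, with step-size $\eta$, the algorithm is plain descent-ascent on the ordinary Lagrangian up to a perturbation of order $\eta^2$. Since $T\eta^2=1$, all terms of that order together cost only a constant factor, and none has to be cancelled. Second, the objective is strongly convex and its constrained minimizer is feasible. The violation can therefore be read off from the distance to the minimizer, with no separate dual argument.

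The individual tools are known. Comparison with a saddle point and with the zero multiplier appears in [6]. The multiplicative recursion under linear growth is classical in stochastic approximation [12], [13]; see [11] for its history and for fixed-horizon versions. Passing from a sum of squares to clipped violations is used in [14]. Our contribution is to combine these into a proof of the full theorem of [1] whose only imported result is the existence of a Lagrange multiplier.

Sections II and III describe the problem and the method. Section IV contains the proof, followed by two corollaries on which it does not depend. Section V concludes.

## II. The Constrained Kernel Learning Problem

Let $\mathcal H$ be an RKHS of real functions on $\mathcal X$ with kernel $\kappa$, so that $f(\boldsymbol x)=\langle f,\kappa(\boldsymbol x,\cdot)\rangle$. Let $(\boldsymbol x,y)$ be a random pair in $\mathcal X\times\mathcal Y$. Given a loss $\ell$, constraint functions $\boldsymbol g=(g_1,\dots,g_m)^\top$, and $\lambda>0$, put

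$$
R(f)=\mathbb E[\ell(f(\boldsymbol x),y)]+\frac\lambda2\|f\|^2,\qquad \boldsymbol G(f)=\mathbb E[\boldsymbol g(f(\boldsymbol x),y)].
$$

The problem of [1] is to find

$$
f^*=\operatorname*{argmin}_{f\in\mathcal H}\ \{R(f):\ \boldsymbol G(f)\le\boldsymbol 0\}. \tag{1}
$$

### A. The Lagrange Multiplier

We use the following textbook theorem [15, Sec. 8.3, Theorem 1]. Suppose that $R,G_1,\dots,G_m$ are real convex functions on a vector space, that some $f$ has $G_j(f)<0$ for all $j$, and that $f^*$ solves (1). Then there is $\boldsymbol\mu^*\in\mathbb R^m_+$ with $\inf_f\{R(f)+\boldsymbol\mu^{*\top}\boldsymbol G(f)\}=R(f^*)$. In terms of the gap

$$
\Delta(f,\boldsymbol\nu):=R(f)-R(f^*)+\boldsymbol\nu^\top\boldsymbol G(f),
$$

this gives

$$
\Delta(f,\boldsymbol\mu^*)\ge0\qquad\text{for all }f\in\mathcal H. \tag{2}
$$

## III. The Projected Primal-Dual Method

Let $(\boldsymbol x_t,y_t)$, $t\geq1$, be independent copies of $(\boldsymbol x,y)$. The ordinary Lagrangian of the $t$-th sample is

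$$
\widehat{\mathcal L}_t(f,\boldsymbol\mu)=\ell(f(\boldsymbol x_t),y_t)+\boldsymbol\mu^\top\boldsymbol g(f(\boldsymbol x_t),y_t)+\frac\lambda2\|f\|^2 .
$$

Its (sub)gradients in $f$ and in $\boldsymbol\mu$ at the current iterate $(f_t,\boldsymbol\mu_t)$ are

$$
\begin{aligned}
v_t&=\lambda f_t+\Big[\ell'(f_t(\boldsymbol x_t),y_t)+\sum_{j=1}^m\mu_{t,j}\,g_j'(f_t(\boldsymbol x_t),y_t)\Big]\kappa(\boldsymbol x_t,\cdot),\\
\boldsymbol g_t&=\boldsymbol g(f_t(\boldsymbol x_t),y_t),
\end{aligned}
$$

where a prime denotes a subderivative in the first argument. The method has a step-size $\eta$, a dual regularizer $\delta\ge0$, and a compression budget $P\eta^2$ with $P\ge0$.

> **Algorithm 1** (from [1]). Set $f_1=0$ and $\boldsymbol\mu_1=\boldsymbol 0$. For $t=1,\dots,T$:
>
> 1. Compress $f_t-\eta v_t$ by kernel orthogonal matching pursuit, obtaining $f_{t+1}$ with $\|f_{t+1}-(f_t-\eta v_t)\|\le P\eta^2$.
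> 2. Set $\boldsymbol\mu_{t+1}=[(1-\eta^2\delta)\boldsymbol\mu_t+\eta\boldsymbol g_t]_+$.

Any compression rule that meets the budget and depends measurably on the data seen so far is covered by what follows.

**Joint Update:** Write $f_{t+1}=f_t-\eta v_t+\eta^2p_t$, so that $\|p_t\|\le P$. Regard $z_t=(f_t,\boldsymbol\mu_t)$ as one point of the Hilbert space $\mathcal H\times\mathbb R^m$, and let $\Pi(f,\boldsymbol\mu)=(f,[\boldsymbol\mu]_+)$, which is a nonexpansive map. Algorithm 1 is then exactly

$$
z_{t+1}=\Pi\big(z_t-\eta d_t+\eta^2b_t\big),\qquad d_t=(v_t,-\boldsymbol g_t),\qquad b_t=(p_t,-\delta\boldsymbol\mu_t). \tag{3}
$$

## IV. Convergence Analysis

Throughout, $\eta=1/\sqrt T\le 1$, and $\mathbb E[\,\cdot\,]_+$ means the expectation of the positive part. Constants may depend on the problem and on $\delta$ and $P$, but not on $t$ or $T$. For $\boldsymbol\nu\in\{\boldsymbol 0,\boldsymbol\mu^*\}$, define

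$$
D_t(\boldsymbol\nu)=\mathbb E\|z_t-(f^*,\boldsymbol\nu)\|^2,\qquad a_t=1+D_t(\boldsymbol\mu^*).
$$

**Assumption 1.** *There is $X<\infty$ with $\kappa(\boldsymbol x,\boldsymbol x)\le X^2$ on $\mathcal X$.*

**Assumption 2.** *For each $y$, the function $\ell(\cdot,y)$ is $C_1$-Lipschitz and each $g_j(\cdot,y)$ is $C_2$-Lipschitz. The quantities $\mathbb E|\ell(0,y)|$ and $\sigma^2:=\mathbb E\|\boldsymbol g(0,y)\|^2$ are finite.*

**Assumption 3.** *For each $y$, the functions $\ell(\cdot,y)$ and $g_j(\cdot,y)$ are convex.*

**Assumption 4.** *Some $f\in\mathcal H$ has $G_j(f)<0$ for all $j$.*

These are Assumptions 1–4 of [1] without compactness of the data domain. The two moment conditions are implicit there: the first makes $R$ finite, and the second is the finiteness of $K_1$ in [1, Eq. (38)]. We omit Assumption 5 of [1], which confines the iterates to a ball. Under Assumptions 1–4, $R$ is continuous and strongly convex and the feasible set is nonempty, closed, and convex. Hence $f^*$ exists and (2) holds.

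**Lemma 1.** *Under Assumptions 1–4, each $a_t$ is finite. Moreover, there is a constant $A$ such that $\mathbb E\|d_t\|^2$, $\mathbb E\|b_t\|^2$, and $D_t(\boldsymbol\nu)$ for $\boldsymbol\nu\in\{\boldsymbol 0,\boldsymbol\mu^*\}$ are all at most $Aa_t$.*

*Proof:* Since $\|\kappa(\boldsymbol x,\cdot)\|\le X$ and $|f(\boldsymbol x)|\le X\|f\|$, we have

$$
\begin{aligned}
\|v_t\|&\le XC_1+\lambda\|f_t\|+\sqrt m\,XC_2\|\boldsymbol\mu_t\|,\\
\|\boldsymbol g_t\|&\le\|\boldsymbol g(0,y_t)\|+\sqrt m\,XC_2\|f_t\|,\\
\|b_t\|&\le P+\delta\|\boldsymbol\mu_t\|.
\end{aligned} \tag{4}
$$

With $z^*=(f^*,\boldsymbol\mu^*)$, each of $\|f_t\|$, $\|\boldsymbol\mu_t\|$, and $\|z_t-(f^*,\boldsymbol\nu)\|$ is at most $\|z_t-z^*\|+\|z^*\|$. Squaring and taking expectations gives the bounds. Finiteness follows from (3) by induction. ∎

### A. Convergence Results

Both rates come from the next inequality.

**Lemma 2.** *Under Assumptions 1–4, with $C=6A$ and $\boldsymbol\nu\in\{\boldsymbol 0,\boldsymbol\mu^*\}$,*

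$$
D_{t+1}(\boldsymbol\nu)+\eta\,\mathbb E\big[2\Delta(f_t,\boldsymbol\nu)+\lambda\|f_t-f^*\|^2\big]\le D_t(\boldsymbol\nu)+\frac CT\,a_t. \tag{5}
$$

*Proof:* The map $\Pi$ fixes $z=(f^*,\boldsymbol\nu)$, so (3) gives

$$
\|z_{t+1}-z\|^2\le\|z_t-z\|^2-2\eta\langle d_t,z_t-z\rangle+\eta^2\rho_t, \tag{6}
$$

where $\rho_t=2\langle b_t,z_t-z\rangle+\|d_t-\eta b_t\|^2$. By Lemma 1, $\mathbb E\rho_t\le 2Aa_t+4Aa_t=Ca_t$.

Since $\boldsymbol\mu_t\ge\boldsymbol 0$, the function $\widehat{\mathcal L}_t(\cdot,\boldsymbol\mu_t)$ is $\lambda$-strongly convex, while $\widehat{\mathcal L}_t(f_t,\cdot)$ is affine. Therefore

$$
\begin{aligned}
\langle d_t,z_t-z\rangle&=\langle v_t,f_t-f^*\rangle+\boldsymbol g_t^\top(\boldsymbol\nu-\boldsymbol\mu_t)\\
&\ge\widehat{\mathcal L}_t(f_t,\boldsymbol\nu)-\widehat{\mathcal L}_t(f^*,\boldsymbol\mu_t)+\frac\lambda2\|f_t-f^*\|^2 .
\end{aligned}
$$

The $t$-th sample is independent of $z_t$. Given $z_t$, the difference of Lagrangians thus has mean $\Delta(f_t,\boldsymbol\nu)-\boldsymbol\mu_t^\top\boldsymbol G(f^*)\ge\Delta(f_t,\boldsymbol\nu)$. Taking expectations in (6) proves (5). ∎

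**Theorem 1.** *Let Assumptions 1–4 hold and fix any $\delta\ge0$ and $P\ge0$. There is a constant $K$ such that, for every $T\ge1$, Algorithm 1 with $\eta=1/\sqrt T$ satisfies*

$$
\sum_{t=1}^T\mathbb E[R(f_t)-R(f^*)]\le\frac K2\sqrt T \tag{7}
$$

*and*

$$
\sum_{j=1}^m\mathbb E\Big[\sum_{t=1}^TG_j(f_t)\Big]_+\le\sum_{j=1}^m\sum_{t=1}^T\mathbb E[G_j(f_t)]_+\le mXC_2\sqrt{K/\lambda}\;T^{3/4}. \tag{8}
$$

*Proof:* For $\boldsymbol\nu=\boldsymbol\mu^*$, the bracket in (5) is nonnegative by (2). Hence $a_{t+1}\le(1+C/T)a_t$, and

$$
a_t\le e^Ca_1\qquad(1\le t\le T+1), \tag{9}
$$

where $a_1=1+\|f^*\|^2+\|\boldsymbol\mu^*\|^2$. Now sum (5) over $t$, using (9) and $D_1(\boldsymbol\nu)\le a_1$. With $K=(1+Ce^C)a_1$, we obtain

$$
\sum_{t=1}^T\mathbb E\big[2\Delta(f_t,\boldsymbol\nu)+\lambda\|f_t-f^*\|^2\big]\le K\sqrt T .
$$

The choice $\boldsymbol\nu=\boldsymbol 0$ gives (7). The choice $\boldsymbol\nu=\boldsymbol\mu^*$ gives $\sum_t\mathbb E\|f_t-f^*\|^2\le K\sqrt T/\lambda$. Each $G_j$ is $XC_2$-Lipschitz and $G_j(f^*)\le0$, so by the Cauchy–Schwarz inequality,

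$$
\sum_{t=1}^T\mathbb E[G_j(f_t)]_+\le XC_2\sum_{t=1}^T\mathbb E\|f_t-f^*\|\le XC_2\sqrt{T\cdot K\sqrt T/\lambda}.
$$

Summing over $j$ gives the second inequality in (8). The first is subadditivity of $[\cdot]_+$. ∎

Theorem 1 contains [1, Theorem 2] and extends it in three ways. The iterates need not be bounded. Every fixed $\delta\ge0$ is allowed, whereas the proof in [1] requires

$$
\delta\ge8mX^2C_2^2+2\delta^2\eta^2. \tag{10}
$$

Finally, the middle term of (8) does not let slack in one round offset violation in another. In particular, the positive part sits inside the expectation at no extra cost. Maximizing over a deterministic dual comparator controls, by itself, only $[\mathbb E\sum_tG_j(f_t)]_+$.

### B. Further Consequences

If cancellation between rounds is allowed, as it is in [1], the exponent $3/4$ can be lowered. The rate below is known for related methods, and we use the standard queue argument [4].

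**Corollary 1.** *In the setting of Theorem 1, $\sum_j\mathbb E[\sum_{t\le T}G_j(f_t)]_+=\mathcal O(\sqrt T)$. For the average $\bar f_T=T^{-1}\sum_{t\le T}f_t$, both $\mathbb E[R(\bar f_T)-R(f^*)]$ and $\sum_j\mathbb E[G_j(\bar f_T)]_+$ are at most $\mathcal O(1/\sqrt T)$.*

*Proof:* The dual update implies $\eta\boldsymbol g_t\le\boldsymbol\mu_{t+1}-\boldsymbol\mu_t+\delta\eta^2\boldsymbol\mu_t$ in each coordinate. Summing gives

$$
\sum_{t=1}^T\boldsymbol G(f_t)\le\sqrt T\Big(\boldsymbol\mu_{T+1}+\frac\delta T\sum_{t=1}^T\boldsymbol\mu_t\Big)+\sum_{t=1}^T\big(\boldsymbol G(f_t)-\boldsymbol g_t\big).
$$

The last sum consists of martingale differences, so its mean square is at most $\sum_t\mathbb E\|\boldsymbol g_t\|^2$. Thus

$$
\sum_{j=1}^m\mathbb E\Big[\sum_{t=1}^TG_j(f_t)\Big]_+\le\sqrt{mT}\Big((1+\delta)\max_{t\le T+1}\mathbb E\|\boldsymbol\mu_t\|+\max_{t\le T}\sqrt{\mathbb E\|\boldsymbol g_t\|^2}\Big). \tag{11}
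$$

Both maxima are bounded by constants, by (9) and Lemma 1. The claims about $\bar f_T$ follow from (7), (11), and convexity. ∎

The constant $K$ involves $e^C$ and $\|\boldsymbol\mu^*\|$, and (8) involves $1/\lambda$. None of these appears in the bounds of [1]. Under the two extra conditions used there, the same expansion removes all three.

**Corollary 2.** *Suppose in addition that (10) holds and that $\|f^*\|$ and all $\|f_t\|$ are at most $B$. Then the left sides of (7) and (8) are at most $\mathcal O(\sqrt T)$ and $\mathcal O(T^{3/4})$, with constants bounded by polynomials in $B,X,C_1,C_2,\sigma,m,\lambda,\delta,P$.*

*Proof:* Take $\boldsymbol\nu=\boldsymbol 0$ in (6). By (4),

$$
\rho_t\le4PB+2P^2+4(XC_1+\lambda B)^2+2\|\boldsymbol g_t\|^2+\big(4mX^2C_2^2+2\delta^2\eta^2-2\delta\big)\|\boldsymbol\mu_t\|^2 .
$$

The last coefficient is nonpositive by (10), and $\mathbb E\|\boldsymbol g_t\|^2\le2\sigma^2+2mX^2C_2^2B^2$. Hence $\mathbb E\rho_t\le K_0$ for a polynomial $K_0$ in the listed parameters, and (5) holds for $\boldsymbol\nu=\boldsymbol 0$ with $K_0$ in place of $Ca_t$. Summing up to any $n\le T$ yields

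$$
\mathbb E\|\boldsymbol\mu_{n+1}\|^2+2\eta\sum_{t=1}^n\mathbb E[R(f_t)-R(f^*)]\le B^2+K_0 .
$$

The case $n=T$ bounds the sub-optimality. Since $R(f_t)-R(f^*)\ge-2B(XC_1+\lambda B)$, we also get

$$
\mathbb E\|\boldsymbol\mu_{n+1}\|^2\le B^2+K_0+4B(XC_1+\lambda B)\sqrt T .
$$

Inserting this in (11) bounds the violation. ∎

## V. Conclusion

The convergence theorem of [1] follows from one expansion of a squared distance, evaluated at the multipliers $\boldsymbol 0$ and $\boldsymbol\mu^*$. Compression and dual regularization enter only through a second-order remainder, whose total effect over $T$ steps is a constant factor. The exponent $3/4$ results from applying the Cauchy–Schwarz inequality to the distances from the optimizer. As in [1], the step-size depends on the horizon and the guarantees hold in expectation.
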